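\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{\mathcal{#1}}
\newcommand{\D}{\mathbf{D}}

\title{Convergence Rates for Radau $hp$ Collocation on Junction-Fitted Meshes
for State Constraints of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Radau $hp$ collocation is analyzed for control problems with mixed constraints
and state constraints of arbitrary order. The data are analytic. The solution
has finitely many junction points and satisfies an independence condition and a
second-order sufficient condition. The mesh is quasi-uniform, contains the
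junction points, and has width $h$ below a threshold independent of the degree
$N\ge2$. For constraints of order at most one, the state, control, and costate
converge in the sup-norm at the rate $(ch)^{N-1}$. In this setting, that confirms
an extension suggested by Hager, Hou, Mohapatra, Rao, and Wang. For higher order
the extension is false. In a strictly convex problem with one second-order
constraint, the costate error is at least a multiple of $h$ for every even
$N\ge4$. Over a compact family of such problems, the worst-case order of the
control is at most $(N+3)/2$ for even $N\ge6$. These losses are nearly the largest
possible: for any constraint order, the state and control converge at the rate
$(ch)^{N/2}$, and the costate error is $O(h)$ for fixed $N$ greater than twice the
order. A projection on each mesh interval makes the costate converge exponentially
in $N$, and adding a few states restores the rate $(ch)^N$ up to a fixed power of $h$.
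\end{abstract}

\section{Introduction}
We study the convergence of Radau $hp$ collocation for the problem
\begin{equation}\label{P}
\left.\begin{array}{cl}
\mbox{minimize} & C(x(1))\\
\mbox{subject to} & \dot x(t)=f(x(t),u(t)),\quad x(0)=a,\\
& g_i(x(t),u(t))\le0,\quad 1\le i\le r,\quad t\in[0,1],
\end{array}\right\}
\end{equation}
where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Put $g_i^0=g_i$ and, as long
as $g_i^j$ is independent of $u$, put $g_i^{j+1}=\nabla g_i^j\,f$. The
\emph{order} $q_i$ of the $i$-th constraint is the first $j$ for which $g_i^j$
depends on $u$. Control constraints and mixed constraints have order zero. In a
system driven by a force, a velocity bound typically has order one and an
obstacle has order two. The orders are assumed finite, and
$q=\max\{1,q_1,\dots,q_r\}$.

Let $0=t_0<\dots<t_K=1$ be a mesh with intervals $I_k=[t_{k-1},t_k]$ of length
$h_k$, and let $h=\max_k h_k$. On $I_k$ we write $t=t_{k-1}+h_k\tau$. The
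\emph{nodes} $t_{kj}$ correspond to the Radau points $0<\tau_1<\dots<\tau_N=1$.
The quadrature weights $w_{kj}$ are positive, and the rule is exact on $I_k$ for
degree $2N-2$. A function that jumps at $t_{kN}=t_k$ is evaluated there from the
left. Let $\C X$ be the space of continuous functions that are polynomials of
degree at most $N$ on each $I_k$. The discrete problem is
\begin{equation}\label{D}
\left.\begin{array}{cl}
\mbox{minimize} & C(x(1))\\
\mbox{subject to} & \dot x(t_{kj})=f(x(t_{kj}),U_{kj}),\quad x(0)=a,\quad x\in\C X,\\
& g_i(x(t_{kj}),U_{kj})\le0\quad\mbox{for all }i,k,j.
\end{array}\right\}
\end{equation}
Its multipliers $\Lambda_{kj}$ and $M_{ikj}\ge0$ are normalized by the Lagrangian
\[
C(x(1))+\sum_{k,j}w_{kj}\Lambda_{kj}\tr\bigl[f(x(t_{kj}),U_{kj})-\dot x(t_{kj})\bigr]
+\sum_{i,k,j}M_{ikj}\,g_i(x(t_{kj}),U_{kj}).
\]
The discrete costate is the piecewise polynomial of degree $N-1$ with nodal
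values $\Lambda_{kj}$.

Hager, Hou, Mohapatra, Rao, and Wang \cite{HHMRW} analyzed this scheme for control
constraints. For smooth solutions, their sup-norm bound for the state, control,
and costate is $O(h^{N-1})$ at fixed degree and decays spectrally in $N$. Related
results are in \cite{KB} for Radau points and in \cite{HLMRW} for Gauss points.
The second example in \cite{HHMRW} has a first-order state constraint. Exponential
convergence was observed once the junction points were placed in the mesh, and the
authors suggested that their theorem might extend to state constraints. Mesh
refinement methods such as \cite{BR} are designed to find these junction points.

For first-order state constraints, error estimates for Euler's method are given
in \cite{DH,DHM,BF}. Tr\'elat and Mortari \cite{TM} prove geometric convergence of
a different, multiple-arc method, which treats an affine constraint and builds the
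arc structure into the trial functions. The theory of Radau methods for
differential-algebraic equations \cite{HLR} does not settle the question for
\eqref{D}, because the optimizer may leave the constraint at any node; see
\cite{BCJW,BCE}. We know of no earlier error bound for the costates of \eqref{D}
when the order exceeds one.

The hypotheses below are of the kind used for the continuous problem in \cite{BH}.

\medskip\noindent
{\bf Smoothness.} The functions $f$, $g_i$, and $C$ are real analytic near a local
minimizer $(x^*,u^*)$, and $u^*$ is continuous. Each contact set
$Z_i=\{t:g_i(x^*(t),u^*(t))=0\}$ has finitely many components, and $0\notin Z_i$
if $q_i\ge1$. The endpoints of the components are the \emph{junction points}; they
divide $[0,1]$ into arcs. There are a costate $\lambda^*$ and measures $\mu_i\ge0$
supported in $Z_i$. Each $\mu_i$ consists of a density $\nu_i$ and, if $q_i\ge1$,
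possible atoms at junction points. The functions $x^*,u^*,\lambda^*,\nu_i$ extend
analytically to each closed arc. With $H=\lambda^{*\sf T}f+\sum_i\nu_ig_i$,
\begin{equation}\label{PMP}
\dot\lambda^*=-\nabla_xH,\qquad \nabla_uH=0,\qquad
\lambda^*(t-)-\lambda^*(t+)=\sum_i\mu_i(\{t\})\nabla_xg_i,
\end{equation}
where $\lambda^*(1+)=\nabla C(x^*(1))$.

\medskip
Derivatives written without arguments are evaluated along the solution. We put
$A=\nabla_xf$, $B=\nabla_uf$, and $\nabla g_i(\xi,v)=\nabla_xg_i\,\xi+\nabla_ug_i\,v$.
The second variation is
\[
\C Q(\xi,v)=\xi(1)\tr\nabla^2C\,\xi(1)+\int_0^1(\xi,v)\tr\nabla^2_{(x,u)}H\,(\xi,v)\,dt
+\sum_{i,t}\mu_i(\{t\})\,\xi(t)\tr\nabla^2_{xx}g_i\,\xi(t).
\]
\begin{itemize}
\item[(A1)] For each $t$, the gradients $\nabla_ug_i^{q_i}$ with $t\in Z_i$ are
linearly independent.
\item[(A2)] $\nabla^2_{uu}H$ is uniformly positive definite. Moreover,
$\C Q(\xi,v)>0$ whenever $0\ne v\in L^2$, $\dot\xi=A\xi+Bv$, $\xi(0)=0$, and
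$\nabla g_i(\xi,v)=0$ holds $\mu_i$-almost everywhere for each $i$.
\item[(A3)] Every junction point is a mesh point, and $h_k\ge\varrho h$ for a fixed
$\varrho>0$.
\end{itemize}
Strict complementarity is not assumed, and several constraints may be active
together. The nodal values of $x^*,u^*,\lambda^*$ are denoted $X^*,U^*,\Lambda^*$, and
\[
M^*_{ikj}=w_{kj}\nu_i(t_{kj})+\mu_i(\{t_{kj}\}).
\]
A superscript $N$ marks the corresponding quantities for a solution of \eqref{D}.
Let $\chi=4\tau(1-\tau)$. On each mesh interval, let $\Pi$ be the orthogonal
projection, with weight $\chi^{q-1}$, onto the polynomials of degree at most
$N'=\lceil N/2\rceil-q$.

\begin{theorem}\label{general}
Assume Smoothness and {\rm(A1)--(A3)}. There are constants $c$ and $h_0$ with
$ch_0<1$, depending only on the problem and $\varrho$, such that for $h\le h_0$ and
$N\ge2$, problem \eqref{D} has a local minimizer, with multipliers, satisfying
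\begin{equation}\label{half}
\|X^N-X^*\|_\infty+\|U^N-U^*\|_\infty\le(ch)^{N/2}.
\end{equation}
If $N>2q$, then for every choice of its multipliers,
\begin{align}
\|\Pi\lambda^N-\lambda^*\|_\infty&\le h^{1/2-q}(ch)^{N/2},\label{filter}\\
\|\Lambda^N-\Lambda^*\|_\infty&\le c_Nh,\label{raw}
\end{align}
where $c_N$ also depends on $N$.
\end{theorem}

The full rate holds under a condition that is vacuous for orders zero and one.
\begin{itemize}
\item[(A4)] The functions $g_i^j$ are affine for $0\le j\le q_i-2$.
\end{itemize}

\begin{theorem}\label{full}
If {\rm(A4)} also holds, then $c$ and $h_0$ can be chosen so that for $h\le h_0$ and
$N\ge2q$, the minimizer of Theorem~\ref{general} and all its multipliers satisfy
\begin{align}
\|X^N-X^*\|_\infty+\|U^N-U^*\|_\infty&\le h^{1/2-q}(ch)^N,\label{full1}\\
\|\Lambda^N-\Lambda^*\|_\infty+\|M^N-M^*\|_1&\le h^{1-2q}(ch)^N.\label{full2}
\end{align}
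If $c$ and $h_0$ are allowed to depend on $N$, then a constraint of order two need
not be affine, provided that along the solution
\begin{equation}\label{mech}
f\tr\,\nabla^2g_i\,B=0 .
\end{equation}
\end{theorem}

For $q=1$ this gives the order $N-1$ of \cite{HHMRW}, together with exponential
convergence in $N$. Condition \eqref{mech} holds for position constraints in a
mechanical system. Any problem can be made to satisfy (A4) by adding states
(Remark~\ref{augment}).

Some such condition is needed. For an affine function $\eta$ with $|\eta|\le1/2$ on
$[-1,1]$, consider
\begin{equation}\label{ex}
\left.\begin{array}{cl}
\mbox{minimize} & \displaystyle\int_{-1}^1\Bigl[\tfrac12(u-e^t)^2+x_1\Bigr]dt\\[2mm]
\mbox{subject to} & \dot x_1=x_2,\quad \dot x_2=u,\quad \dot x_3=tu,\\
& x_1+\eta(t)(tx_2-x_1-x_3)\ge e^t,
\end{array}\right\}
\end{equation}
with $x_1=e^{-1}+\frac18$, $x_2=e^{-1}-\frac13$, and $x_3=-x_1-x_2$ at $t=-1$.

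\begin{theorem}\label{counter}
Problem \eqref{ex} satisfies Smoothness, {\rm(A1)}, and {\rm(A2)} with $q=2$. Its
optimal state and control are independent of $\eta$, its contact set is $[0,1]$,
and $\nu=1$ there. On the uniform mesh $t_k=kh$, with $1/h$ an integer, the
following hold for all $h$ below a threshold depending on $N$.
\begin{itemize}
\item[\rm(a)] Let $\eta(t)=t/2$ and let $N\ge4$ be even. Every discrete multiplier
$M^N$ vanishes at some node in $(0,1)$, and $\|\Lambda^N-\Lambda^*\|_\infty\ge h/c_N$.
\item[\rm(b)] Let $N\ge6$ be even. For some $\eta$ in the above family, depending
on $h$ and $N$, we have $\|U^N-U^*\|_\infty\ge h^{(N+3)/2}/c_N$.
\end{itemize}
\end{theorem}

Thus the order in \eqref{raw} is sharp for even $N\ge6$. For these $N$, a bound that
is uniform over the family \eqref{ex} cannot improve the order in \eqref{half} by
more than $3/2$. The cause is a spurious mode on the boundary arc, which is
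multiplied on each mesh interval by a factor of modulus about $|N\eta/(1-N\eta)|$.
Where $N\eta$ increases through $1/2$, the discrete constraints are exponentially
close to being linearly dependent. The factor for $N=1$ is that of the Gear--Petzold
example for the backward Euler method \cite{GP}.

Section~\ref{setting} collects properties of the discrete dynamics.
Section~\ref{residual} estimates the residual and shows that a discrete Lagrangian
grows quadratically. Section~\ref{inverse} constructs right inverses for the
linearized constraints. Theorems~\ref{general} and \ref{full} are proved in
Section~\ref{proofs}, and Theorem~\ref{counter} in Section~\ref{example}. In view of
the example, we cannot rely on stability of the linearized optimality system, as is
done in \cite{HHMRW}. We compare costs instead, in the spirit of Falk's estimates for
variational inequalities \cite{Falk}, and then estimate the costate by duality. The
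projection $\Pi$ is a Gegenbauer reprojection of the type used against the Gibbs
phenomenon \cite{GS}, here with a fixed weight.

\medskip\noindent
{\bf Notation.} The letter $c$ denotes a constant independent of $N$ and of the mesh,
subject to (A3). Fixed powers of $N$ are absorbed in $c^N$. We always take $N\ge2$
and $h\le h_0$, and $h_0$ is decreased finitely many times. For nodal vectors,
\[
(V,W)_w=\sum_{k,j}w_{kj}V_{kj}\tr W_{kj},\qquad \|V\|_w^2=(V,V)_w,\qquad
|V|_k^2=h_k^{-1}\sum_jw_{kj}|V_{kj}|^2 .
\]
We put $\langle M,G\rangle=\sum M_{ikj}G_{ikj}$ and $\|M\|_1=\sum|M_{ikj}|$. The
piecewise interpolant of degree $N-1$ at the nodes is $\C IV$. The interpolant in
$\C X$ at the nodes and the initial time is $V^I$; for a nodal vector, the initial
value is taken to be zero. The nodal values of the derivative of $V^I$ are $\D V$.
The functions in $\C X$ that vanish initially form $\C X_0$. A function is
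\emph{analytic with bound $\Theta$} if its restriction to each $I_k$ extends
holomorphically, with modulus at most $\Theta$, to the disc of radius $b$ about
$t_k$. Here $b>0$ is small and depends only on the problem.

\section{Discrete setting}\label{setting}
Exactness of the quadrature and expansion in Legendre polynomials give
\begin{equation}\label{nik}
\|\C IV\|_{L^2}=\|V\|_w,\qquad \sup_{I_k}|\C IV|\le N|V|_k .
\end{equation}
In particular, $w_{kj}\ge h_k/N^2$ and $\|V\|_\infty\le cNh^{-1/2}\|V\|_w$. By the
Schwarz inequality,
\begin{equation}\label{osc}
|\xi(t)-\xi(s)|\le h_k|\dot\xi|_k\qquad(\xi\in\C X,\ s,t\in I_k).
\end{equation}
Let $L_j$ be the Legendre polynomials on $[0,1]$ with $L_j(1)=1$. The Radau points
are the zeros of $\psi=(-1)^N(L_N-L_{N-1})/2$, and
\begin{equation}\label{psi}
|\psi|\le1,\qquad\psi(0)=1,\qquad\psi'(1)=(-1)^NN,\qquad\int_0^1\psi\,d\tau=0 .
\end{equation}
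On each interval $V^I-\C IV$ is a multiple of $\psi$. Hence \eqref{nik} and
Markov's inequality give
\begin{equation}\label{markov}
\|\D V\|_\infty\le cN^3h^{-1}\|V\|_\infty .
\end{equation}
We also use the stability of interpolation proved in \cite[Lemma~3.1]{HHMRW}:
\begin{equation}\label{H1}
\|(\varphi^I)'\|_{L^2(I_k)}\le c\|\varphi'\|_{L^2(I_k)}\qquad(\varphi\in H^1(I_k)).
\end{equation}

\begin{lemma}\label{ode}
Let $F(t,z)$ have Lipschitz constant $L$ in $z$, and let $Lh\le1/2$. The following
hold with constants that depend on $L$.
\begin{itemize}
\item[\rm(a)] For each initial value, a unique $z_N\in\C X$ satisfies
$\dot z_N=F(t,z_N)$ at the nodes.
\item[\rm(b)] If $\xi\in\C X_0$ and $|\dot\xi|\le L|\xi|+|P|$ at the nodes, then
$\|\xi\|_\infty+\|\dot\xi\|_{L^2}\le c\|P\|_w$.
\item[\rm(c)] If $\dot z=F(t,z)$, $z(0)=z_N(0)$, and $\dot z$ is analytic with bound
$\Theta$, then $\|z_N-z\|_\infty\le\Theta(ch)^{N+1}$.
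\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{osc}, the map $\xi\mapsto z_N(t_{k-1})+\int_{t_{k-1}}^t\C IF(\cdot,\xi)$
is a contraction in the sup-norm on $I_k$. This proves (a). In (b), the same
inequality gives
\[
(1-Lh_k)\sup_{I_k}|\xi|\le|\xi(t_{k-1})|+h_k|P|_k .
\]
Thus $\|\xi\|_\infty\le e^{2L}\|P\|_w$, and the bound for $\dot\xi$ follows from
\eqref{nik}.

In (c), the Taylor polynomial of degree $l$ approximates $\dot z$ on $I_k$ within
$\Theta(ch)^{l+1}$. Taking first $l=N-1$ and then $l=N\le2N-2$, we obtain
\[
\int_{I_k}|\dot z-\C I\dot z|\,dt\le2h_k\Theta(ch)^N,\qquad
\Bigl|\int_{I_k}(\dot z-\C I\dot z)\,dt\Bigr|\le2h_k\Theta(ch)^{N+1}.
\]
So $\tilde z=z(0)+\int_0^t\C I\dot z$ is within $\Theta(ch)^{N+1}$ of $z$. Apply (b)
to $z_N-\tilde z$ with $P=L(\tilde z-z)$.
\end{proof}

Modify $f$ away from the solution so that it is smooth and globally Lipschitz. Each
nodal control $U$ then determines a discrete state $x_U$, which depends smoothly on
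$U$. By Lemma~\ref{ode},
\begin{equation}\label{state}
\|x_{U^*}-x^*\|_\infty\le(ch)^{N+1},\qquad
\|x_U-x_{U^*}\|_\infty+\|\dot x_U-\dot x_{U^*}\|_{L^2}\le c\|U-U^*\|_w .
\end{equation}
We work in the ball $\C B=\{U:\|U-U^*\|_\infty\le\delta\}$, where $\delta$ is small
and independent of $N$ and the mesh. There the modification of $f$ has no effect.
Problem \eqref{D} becomes the minimization of $\Phi(U)=C(x_U(1))$ subject to
$G(U)\le0$, where $G_{ikj}(U)=g_i(x_U(t_{kj}),U_{kj})$. The nodal values of
$g_i(x^*,u^*)$ are denoted $G^*$. They vanish wherever $M^*$ is positive.

\section{Analysis of the residual}\label{residual}
For $\xi\in\C X_0$ and a nodal control $V$, define
\[
\C R(\Lambda,M;\xi,V)=\nabla C\,\xi(1)+(\Lambda,A\xi+BV-\dot\xi)_w
+\langle M,\nabla g(\xi,V)\rangle .
\]

\begin{lemma}\label{res}
We have $|\C R(\Lambda^*,M^*;\xi,V)|\le(ch)^N\|\dot\xi\|_{L^2}$.
\end{lemma}

\begin{proof}
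By (A3), every atom of $\mu_i$ lies at a node $t_k$. Hence \eqref{PMP} gives
\begin{equation}\label{quaderr}
\C R(\Lambda^*,M^*;\xi,V)=\sum_k\Bigl[\int_{I_k}(\lambda^{*\sf T}\xi)'\,dt
-\sum_jw_{kj}(\lambda^{*\sf T}\xi)'(t_{kj})\Bigr].
\end{equation}
The $k$-th bracket vanishes if $\lambda^*$ is replaced by a polynomial of degree
$N-1$. Split $\xi$ into $\xi(t_k)$ and $\xi-\xi(t_k)$. The first part contributes the
quadrature error for $\dot\lambda^{*\sf T}\xi(t_k)$, which is at most
$h_k(ch)^N\|\xi\|_\infty$. For the second part, replace $\lambda^*$ by its Taylor
remainder $e$ after degree $N-1$. Since $|e|+h|\dot e|\le(ch)^N$, \eqref{osc} bounds
this contribution by $h_k(ch)^N|\dot\xi|_k$. Now sum over $k$.
\end{proof}

For $\beta>0$, let $\C L(U)=\Phi(U)+\langle M^*,G(U)+\beta G(U)^2\rangle$, with the
square taken entrywise.

\begin{lemma}\label{growth}
There are $\beta,\alpha>0$ such that, for all small $\delta$ and $h$ and all
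$U=U^*+V\in\C B$,
\[
\alpha\|V\|_w^2-(ch)^{2N}\le\C L(U)-\C L(U^*)\le c\|V\|_w^2+(ch)^{2N}.
\]
If $U\in\C B$ is feasible, then $\C L(U)\le\Phi(U)$.
\end{lemma}

\begin{proof}
Put $\C Q_\beta=\C Q+2\beta\sum_i\int|\nabla g_i(\xi,v)|^2d\mu_i$. A classical
argument for Legendre forms \cite{Hestenes} shows that for some $\beta,\alpha>0$,
\begin{equation}\label{coercive}
\C Q_\beta(\xi,v)\ge8\alpha\|v\|_{L^2}^2\quad\mbox{whenever }\dot\xi=A\xi+Bv,\ \xi(0)=0.
\end{equation}
Indeed, otherwise there are unit vectors $v_\beta$ with
$\C Q_\beta(\xi_\beta,v_\beta)\le1/\beta$. Along a sequence $\beta\to\infty$,
$v_\beta$ converges weakly to some $v$, and $\xi_\beta$ converges uniformly to $\xi$.
The limit satisfies the linear conditions in (A2). The form $\C Q$ is
$\int v\tr\nabla^2_{uu}H\,v\,dt$ plus a weakly continuous form, so $\C Q(\xi,v)\le0$
and $v=0$. Then $\liminf\C Q(\xi_\beta,v_\beta)>0$ by the positivity of
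$\nabla^2_{uu}H$, a contradiction.

Let $\xi=x_U-x_{U^*}$. Add the vanishing term $(\Lambda^*,f(x_U,U)-\dot x_U)_w$ to
$\C L(U)$, and expand about $(x_{U^*},U^*)$. We have $\|M^*\|_1\le c$, and
$M^*_{ikj}\le cw_{kj}$ if $q_i=0$. Thus \eqref{state} and Lemma~\ref{res} give
\begin{equation}\label{taylor}
\bigl|\C L(U)-\C L(U^*)-\tfrac12\C Q_\beta^N(\xi,V)\bigr|
\le(ch)^N\|V\|_w+c\delta\|V\|_w^2,
\end{equation}
where $\C Q_\beta^N$ is $\C Q_\beta$ with its integrals in $t$ replaced by quadrature.

Let $v=\C IV$. On $I_k$, the coefficients vary by at most $ch$, and $\xi$ varies by at
most $ch^{1/2}\|V\|_w$. If the coefficients and $\xi$ are frozen at $t_k$, the
quadrature is exact for the integrand of $\C Q_\beta$. With $\dot\xi$ left unchanged,
it is also exact for $|\dot\xi-A\xi-Bv|^2$. At the nodes,
$|\dot\xi-A\xi-BV|\le c(\delta+h)(|\xi|+|V|)$. Therefore
\[
|\C Q_\beta^N(\xi,V)-\C Q_\beta(\xi,v)|\le ch^{1/2}\|V\|_w^2,\qquad
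\|\dot\xi-A\xi-Bv\|_{L^2}\le c(\delta+h^{1/2})\|V\|_w .
\]
By Gronwall's inequality and \eqref{coercive},
$\C Q_\beta^N(\xi,V)\ge4\alpha\|V\|_w^2$ for small $\delta$ and $h$. Both bounds now
follow from \eqref{taylor} and Young's inequality. Finally, for small $\delta$ and $h$
we have $\beta|G(U)|\le1$ wherever $M^*>0$. This gives the last assertion.
\end{proof}

\section{Invertibility of the linearized constraints}\label{inverse}
By (A1) and compactness, we can choose $\sigma>0$ with the following properties. At
each $t$, the gradients $\nabla_ug_i^{q_i}$ with ${\rm dist}(t,Z_i)\le4\sigma$ are
uniformly independent. Distinct components of $Z_i$ are more than $8\sigma$ apart.
If $q_i\ge1$, then ${\rm dist}(0,Z_i)>4\sigma$.

Let $h\le\sigma$. A mesh interval, and each of its nodes, is called \emph{$i$-near}
if the interval has distance at most $\sigma$ from $Z_i$. If $q_i\ge1$, each maximal
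string of $i$-near intervals is immediately preceded by a string of intervals of
total length between $\sigma$ and $2\sigma$. We fix one and call it an
\emph{$i$-approach}. All these intervals lie within $4\sigma$ of $Z_i$.

Consider the system
\begin{equation}\label{lin}
\dot\xi=A\xi+Bv+P,\qquad\xi(0)=0,\qquad
\nabla g_i(\xi,v)=d_i\ \mbox{ on the $i$-near intervals.}
\end{equation}
Write $F_{ij}=\nabla g_i^j(x^*)$ for $j<q_i$. By the definition of $g_i^{j+1}$, at any
time where the differential equation holds we have
\begin{equation}\label{chain}
(F_{ij}\xi)'=\nabla g_i^{j+1}(\xi,v)+F_{ij}P .
\end{equation}

\begin{lemma}\label{cont}
{\rm(a)} For $P=0$ and $d_i=-1$, system \eqref{lin} has a solution for which $\xi$,
$\dot\xi$, and $v$ are analytic with bound $c$.

{\rm(b)} Let $d_i=0$, and let $P$ vanish outside one mesh interval. On that interval,
let $P$ be a polynomial of degree at most $l$ that is divisible by $\chi^{q-1}$,
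where $q-1\le l<N$ and $\|P\|_\infty\le1$. Then \eqref{lin} has a solution for which
$\|v\|_\infty\le c^Nh^{1-q}$ and $\dot\xi$ is analytic with bound $c^Nh^{-l}$.
\end{lemma}

\begin{proof}
Let $y_{ij}=\nabla g_i^j(\xi,v)$ for $0\le j\le q_i$. Define target functions by
\begin{equation}\label{target}
\bar y_{i0}=d_i,\qquad \bar y_{i,j+1}=\bar y_{ij}'-F_{ij}P .
\end{equation}
For $j<q_i$ these are continuous, since they contain derivatives of $P$ only up to
order $q-2$. By \eqref{chain}, the differences $z_{ij}=y_{ij}-\bar y_{ij}$ satisfy
$\dot z_{ij}=z_{i,j+1}$.

We prescribe $z_{iq_i}$, moving forward in time. At the start of an $i$-approach the
values $z_{ij}$, $j<q_i$, are known. Take the Hermite polynomial of degree $2q_i-1$
whose derivatives of order less than $q_i$ have these values at the start and vanish
at the end. On the approach, let $z_{iq_i}$ be its $q_i$-th derivative. On the
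$i$-near intervals, let $z_{iq_i}=0$. Then $z_{i0}=0$ on the $i$-near intervals, as
required.

On each mesh interval, these prescriptions are linear equations for $v(t)$ whose rows
$\nabla_ug_i^{q_i}$ are uniformly independent. Choose the solution of least norm. Then
$|v(t)|\le c(\max_{[0,t]}|\xi|+\|\bar y\|_\infty)$, and Gronwall's inequality gives
\[
\|\xi\|_\infty+\|v\|_\infty\le c(\|\bar y\|_\infty+\|P\|_\infty).
\]
In case (b), $\|\bar y\|_\infty\le c^Nh^{1-q}$ by Markov's inequality.

On each $I_k$, $\xi$ solves a linear differential equation whose coefficients are
holomorphic and bounded on the disc of radius $b$, if $b$ is small. On that disc, the
polynomial $P$ and its first $q$ derivatives are bounded by $c^Nh^{-l}$. This follows
from the standard growth bound for polynomials off an interval and Cauchy's estimate.
Gronwall's inequality along the radii gives the stated analytic bounds.
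\end{proof}

The next lemma solves the collocated system exactly. It is the only place where (A4)
or \eqref{mech} is used.

\begin{lemma}\label{disc}
Under the hypotheses of Theorem~\ref{full}, let $P$ and $d_i$ be nodal vectors. There
are $\xi\in\C X_0$ and a nodal control $V$ that satisfy \eqref{lin} at the nodes, with
\[
\|\xi\|_\infty+\|V\|_\infty\le c^N\bigl(h^{-q}\|d\|_\infty+h^{1-q}\|P\|_\infty\bigr).
\]
\end{lemma}

\begin{proof}
For any $V$, let $\xi\in\C X_0$ solve $\dot\xi=A\xi+BV+P$ at the nodes. Define nodal
vectors
\[
y_{i0}=\nabla g_i(\xi,V),\qquad y_{i,j+1}=\D y_{ij}-F_{ij}P\quad(j<q_i).
\]
Their values on $I_k$ depend only on $V$ and $P$ up to time $t_k$. We claim that
\begin{equation}\label{local}
\bigl|y_{iq_i}-\nabla_ug_i^{q_i}(t_k)V\bigr|_k+\sum_{j<q_i}|y_{ij}(t_{k-1})|
\le c\Bigl(\max_{[0,t_{k-1}]}|\xi|+h\max_{l\le k}|V|_l+\|P\|_\infty\Bigr).
\end{equation}
By \eqref{osc} and the collocation equations, the right side dominates
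$\sup_{I_k}|\xi|+h|\dot\xi|_k$. This proves the claim when $q_i=0$.

Suppose that $q_i\ge1$ and that the $i$-th constraint satisfies (A4). For
$j\le q_i-2$ the row $F_{ij}$ is constant, so $\D(F_{ij}\xi)=(F_{ij}\xi)'$. By
\eqref{chain} and induction, $y_{ij}=F_{ij}\xi$ for all $j<q_i$. Put $F=F_{i,q_i-1}$
and apply \eqref{H1} to $(F-F(t_k))\xi$. We obtain
\[
|\D(F\xi)-F(t_k)\dot\xi|_k\le c\bigl(\sup_{I_k}|\xi|+h|\dot\xi|_k\bigr).
\]
Since $FB=\nabla_ug_i^{q_i}$, this gives \eqref{local}.

Suppose instead that $q_i=2$, that \eqref{mech} holds, and that $N$ is fixed. Then
$y_{i1}=F_{i1}\xi+e$, where $e=\D(F_{i0}\xi)-(F_{i0}\xi)'$. On $I_k$,
\[
|e|\le ch^N\sup_{I_k}|(F_{i0}\xi)^{(N+1)}|
\le ch^N|\dot F_{i0}(t_k)\xi^{(N)}|+ch^2\bigl(\sup_{I_k}|\xi|+|\dot\xi|_k\bigr),
\]
by the interpolation error formula, Leibniz's rule, and Markov's inequality. Condition
\eqref{mech} says that $\dot F_{i0}B=0$. Hence the nodal values of the polynomial
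$\dot F_{i0}(t_k)\dot\xi$ differ from a constant by at most
$c(h|\xi(t_{k-1})|+h|V|_k+\|P\|_\infty)$. Differentiating it $N-1\ge1$ times gives
\[
|e|\le ch\bigl(h|\xi(t_{k-1})|+h|V|_k+\|P\|_\infty\bigr).
\]
By \eqref{markov}, both $e$ and $\D e$ are bounded by the right side of
\eqref{local}. The term $F_{i1}\xi$ is treated as before, and the claim follows.

We now repeat the construction in Lemma~\ref{cont}. Define $\bar y$ by \eqref{target}
with $\D$ in place of differentiation. By \eqref{markov},
$\|\bar y\|_\infty\le c^N(h^{-q}\|d\|_\infty+h^{1-q}\|P\|_\infty)$. The differences
$z=y-\bar y$ satisfy $\D z_{ij}=z_{i,j+1}$. The Hermite polynomials have degree less
than $N$, so collocation reproduces them exactly. The same prescription of $z_{iq_i}$
therefore gives $z_{i0}=0$ at the $i$-near nodes.

To realize the prescription on $I_k$, put $V_{kj}=TW_j$, where $T$ is a bounded right
inverse of the matrix with the relevant rows $\nabla_ug_i^{q_i}(t_k)$. If there are no
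such rows, put $V_{kj}=0$. Apply \eqref{local} with $P=0$ and with $V=0$ before $I_k$.
It shows that the linear part of the map $W\mapsto(y_{iq_i})$ differs from the identity
by $O(h)$ in the norm $|\cdot|_k$. So the map is invertible. Applying \eqref{local}
again and absorbing the term that contains $h$, we get
\[
\max_{l\le k}|V|_l\le c\Bigl(\max_{[0,t_{k-1}]}|\xi|+\|\bar y\|_\infty+\|P\|_\infty\Bigr).
\]
The lemma follows from \eqref{osc}, the discrete Gronwall inequality, and \eqref{nik}.
\end{proof}

\section{Proof of the convergence theorems}\label{proofs}
Let $V^S$ be the nodal values of the control in Lemma~\ref{cont}(a). By
Lemma~\ref{ode}(c), its collocated linear state is within $(ch)^{N+1}$ of the
continuous one. By Lemma~\ref{ode}(b), moving the point of linearization to
$(x_U,U)$ changes that state by $O(\delta+h)$. Thus, for small $\delta$ and $h$ and
all $U\in\C B$,
\begin{equation}\label{slater}
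\nabla G_{ikj}(U)V^S\le-\tfrac12\ \mbox{ at $i$-near nodes},\qquad
G_{ikj}(U)<0\ \mbox{ at all other nodes.}
\end{equation}
We now fix $\delta$.

\begin{proposition}\label{primal}
Let $\gamma$ be sufficiently small. Suppose that $\|\tilde U-U^*\|_\infty\le\gamma$
and that $|G_{ikj}(\tilde U)-G^*_{ikj}|\le\gamma^2$ at the $i$-near nodes, for each
$i$. Then $\C B$ contains a feasible point, and every minimizer $U^N$ of $\Phi$ over
the feasible part of $\C B$ satisfies
\[
\|U^N-U^*\|_w+\|x_{U^N}-x^*\|_\infty\le c\gamma+(ch)^N .
\]
\end{proposition}

\begin{proof}
By \eqref{slater}, the point $\tilde U+2\gamma^2V^S\in\C B$ is feasible. Wherever
$M^*>0$ we have $|G(\tilde U)|\le\gamma^2$. Hence Lemma~\ref{growth} gives
\[
\C L(U^N)\le\Phi(U^N)\le\Phi(\tilde U)+c\gamma^2\le\C L(\tilde U)+c\gamma^2
\le\C L(U^*)+c\gamma^2+(ch)^{2N}.
\]
Now use the lower bound in that lemma and \eqref{state}.
\end{proof}

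By \eqref{state}, the proposition applies with $\tilde U=U^*$ and
$\gamma=(ch)^{(N+1)/2}$. Together with \eqref{nik}, it gives \eqref{half}. For small
$h_0$ the minimizer is interior to $\C B$, so it is a local minimizer of \eqref{D}.
Condition \eqref{slater} is the Mangasarian--Fromovitz condition, and the linearized
state equations are uniquely solvable. Therefore multipliers exist. Fix any choice of
them, and put $\Delta\Lambda=\Lambda^N-\Lambda^*$ and $\Delta M=M^N-M^*$. Both
$M^N_{ikj}$ and $M^*_{ikj}$ vanish except at $i$-near nodes.

\begin{lemma}\label{dual}
We have $\|M^N\|_1+\|\Lambda^N\|_w\le c$. Let
$\varepsilon=\|U^N-U^*\|_w+\|x_{U^N}-x^*\|_\infty+(ch)^N$. If $\xi\in\C X_0$ and
$\dot\xi=A\xi+BV+P$ at the nodes, then
\begin{equation}\label{key}
\bigl|(\Delta\Lambda,P)_w-\langle\Delta M,\nabla g(\xi,V)\rangle\bigr|
\le c\varepsilon\bigl(\|V\|_\infty+\|P\|_w\bigr).
\end{equation}
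\end{lemma}

\begin{proof}
Stationarity says that $\C R(\Lambda^N,M^N;\xi,V)$ vanishes when the derivatives in
$\C R$ are evaluated at the discrete solution. Testing with $V^S$ and its linearized
state gives $\|M^N\|_1\le c$, by \eqref{slater}. Next test with $V=0$ and the $\xi$
that satisfies $\dot\xi=\nabla_xf(X^N,U^N)\xi+\Lambda^N$ at the nodes. This gives
$\|\Lambda^N\|_w^2\le c\|\xi\|_\infty\le c\|\Lambda^N\|_w$. For $q_i=0$, stationarity
in $U_{kj}$ and independence give $M^N_{ikj}\le cw_{kj}|\Lambda^N_{kj}|$.

With these bounds, moving the derivatives back to $(x^*,u^*)$ yields
\[
|\C R(\Lambda^N,M^N;\xi,V)|\le c\varepsilon(\|\xi\|_\infty+\|V\|_\infty).
\]
Subtract $\C R(\Lambda^*,M^*;\xi,V)$, and use Lemmas~\ref{res} and \ref{ode}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
It remains to prove \eqref{filter} and \eqref{raw}. We know that
$\varepsilon\le(ch)^{(N+1)/2}$. Since $N>2q$, we have $N'\ge1$, and $l=N'+2q-2$
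satisfies $q-1\le l<N$.

Fix $I_k$, and let $e$ be the restriction of $\Pi\C I\Delta\Lambda$ to it. If $e\ne0$,
put $P=\chi^{q-1}e/\|e\|_\infty$ on $I_k$ and $P=0$ elsewhere. By exactness of the
quadrature, the definition of $\Pi$, and Markov's inequality,
\[
(\Delta\Lambda,P)_w=\|e\|_\infty^{-1}\int_{I_k}\chi^{q-1}|e|^2dt\ge c^{-N}h\|e\|_\infty .
\]
Let $V$ be the nodal values of the control in Lemma~\ref{cont}(b), and let
$\xi\in\C X_0$ be the collocated state with forcing $P$. By Lemma~\ref{ode}(c),
$|\nabla g_i(\xi,V)|\le c^Nh^{N+1-l}$ at the $i$-near nodes. Since
$\|\Delta M\|_1\le c$, \eqref{key} gives
\[
h\|e\|_\infty\le c^N\bigl(h^{N+1-l}+h^{(N+1)/2+1-q}\bigr).
\]
The first exponent is the larger one. Hence
\begin{equation}\label{moments}
\|\Pi\C I\Delta\Lambda\|_\infty\le c^Nh^{(N+1)/2-q}.
\end{equation}
The operator $\Pi\C I$ reproduces polynomials of degree $N'$ and has norm at most
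$c^N$ in the sup-norm. So $\|\Pi\C I\Lambda^*-\lambda^*\|_\infty\le c^Nh^{N'+1}$, and
\eqref{filter} follows.

For \eqref{raw}, constants may depend on $N$. Put $\Delta=\|\Delta\Lambda\|_\infty$, and
note that the right side of \eqref{moments} is at most $ch$. Let $(\xi_0,v_0)$ be the
value at $t_k$ of the solution in Lemma~\ref{cont}(a). Apply \eqref{key} with
$(\xi,V)=-\chi^q(\xi_0,v_0)$ on $I_k$ and zero elsewhere. Its right side is at most
$c\varepsilon h^{-1/2}\le ch$. Since $\dot\xi$ is $\chi^{q-1}$ times a linear
polynomial, \eqref{moments} gives $|(\Delta\Lambda,\dot\xi)_w|\le ch$. The remaining
part of $(\Delta\Lambda,P)_w$ is at most $ch\Delta$ in modulus. If $I_k$ is $i$-near,
then $\nabla g_i(\xi,V)\ge\chi^q/2$ on $I_k$. Because $M^N\ge0$, and $M^*_{ikj}\le ch$
for $j<N$, we conclude that
\[
\sum_i\sum_{j<N}|\Delta M_{ikj}|\le ch(1+\Delta).
\]

Now let $p$ be $\C I\Delta\Lambda$ minus its mean on $I_k$. Apply \eqref{key} with
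$V=0$ and the $\xi$ that is supported in $I_k$ and has $\dot\xi=p$ there. This $\xi$
vanishes at $t_k$ and is bounded by $h\|p\|_\infty$. We obtain
\[
h\|p\|_\infty^2\le c\int_{I_k}|p|^2dt\le ch^2(1+\Delta)\|p\|_\infty .
\]
Since $\Pi$ preserves constants, this and \eqref{moments} give $\Delta\le ch(1+\Delta)$.
That proves \eqref{raw} for $h$ below a threshold depending on $N$. For the remaining
$h\le h_0$, it follows from $\|\Lambda^N\|_w\le c$ and \eqref{nik} after enlarging $c_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{full}]
Apply Lemma~\ref{disc} with $P=0$ and $d=G^*-G(U^*)$. By \eqref{state},
$\|\xi\|_\infty+\|V\|_\infty\le\gamma_1$, where $\gamma_1=h^{1-q}(ch)^N$. This is small
because $N\ge2q$. Put $\tilde U=U^*+V$. The pair $(x_{U^*}+\xi,\tilde U)$ satisfies the
nonlinear collocation equations within $c\gamma_1^2$. By Lemma~\ref{ode}(b),
$\|x_{\tilde U}-x_{U^*}-\xi\|_\infty\le c\gamma_1^2$. Hence
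$|G_{ikj}(\tilde U)-G^*_{ikj}|\le c\gamma_1^2$ at the $i$-near nodes.
Proposition~\ref{primal} gives $\varepsilon\le h^{1-q}(ch)^N$, and \eqref{nik} gives
\eqref{full1}.

Next take $d=0$ in Lemma~\ref{disc}, and let $P$ be a unit vector at the node $t_{kj}$
and zero at the other nodes. Then \eqref{key} gives
$w_{kj}|\Delta\Lambda_{kj}|\le c^Nh^{1-q}\varepsilon$. Taking $P=0$ and
$d={\rm sign}\,\Delta M$ gives $\|\Delta M\|_1\le c^Nh^{-q}\varepsilon$. These two
estimates imply \eqref{full2}.
\end{proof}

\begin{remark}\label{augment}
For each constraint with $q_i\ge2$, adjoin states $y_{i0},\dots,y_{i,q_i-2}$ satisfying
\[
\dot y_{ij}=y_{i,j+1}\ \ (j<q_i-2),\qquad \dot y_{i,q_i-2}=g_i^{q_i-1}(x),\qquad
y_{ij}(0)=g_i^j(a),
\]
and replace $g_i\le0$ by $y_{i0}\le0$. The new problem satisfies (A4). As functions of
the control, the cost and the constraints are unchanged. Hence so are the measures
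$\mu_i$ and the second variation. The functions $g_i^{q_i}$ are also the same. If
$(\tilde\lambda,p)$ is the new costate, differentiation shows that
$\lambda^*=\tilde\lambda+\sum_{i,j}p_{ij}F_{ij}\tr$. Since $\nabla g_i^jf$ is independent
of $u$ for $j\le q_i-2$, the matrix $\nabla_{uu}^2H$ is unchanged as well. Thus
Smoothness, (A1), and (A2) are inherited. Theorem~\ref{full} applies to the collocation
of the new problem, and the formula for $\lambda^*$ recovers the original costate at
the rate \eqref{full2}.
\end{remark}

\section{A second-order example}\label{example}
We prove Theorem~\ref{counter}. In this section $N\ge4$ is even and fixed. Constants
may depend on $N$, but not on $h$ or $\eta$. Problem \eqref{ex} takes the form
\eqref{P} after the horizon is rescaled and time and accumulated cost are adjoined as
states. Collocation integrates the first of these exactly and applies the Radau rule
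to the second.

\subsection{The continuous and discrete solutions}
Put $E=tx_2-x_1-x_3$, and let $s=x_1+\eta E-e^t$ be the slack. Along every continuous
trajectory, $\dot E=0$ and $E(-1)=0$. Thus $\ddot s=u-e^t$, and the constraint has
order two. Define
\[
s^*(t)=-\frac{t^3}6-\frac{t^4}{24}\quad(t\le0),\qquad s^*(t)=0\quad(t\ge0).
\]
Let $x_1^*=e^t+s^*$ and $u^*=\ddot x_1^*$. Let $\mu$ be Lebesgue measure on $[0,1]$ plus
a unit atom at $0$, and let $\zeta(t)=\int_{(t,1]}\eta\,d\mu$. Then \eqref{PMP} holds with
\[
\lambda_1^*=(s^*)'''+\zeta,\qquad\lambda_2^*=-(s^*)''-t\zeta,\qquad\lambda_3^*=\zeta .
\]
The problem is strictly convex, so this is its solution. Conditions (A1) and (A2) hold,
with $\C Q=\int v^2dt$.

The discrete problem is a strictly convex quadratic program in $U$. Let $SV$ be the
change in the nodal slack caused by a change $V$ in the control. The three costates
above are piecewise cubic, and that of the cost is constant. By \eqref{quaderr}, the
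residual therefore vanishes for all variations that leave time fixed. Consequently,
\begin{equation}\label{exact}
\Phi(U^*+V)-\Phi(U^*)=\tfrac12\|V\|_w^2+\langle M^*,SV\rangle,\qquad
(U^N-U^*,V)_w=\langle\Delta M,SV\rangle .
\end{equation}
The slack of $U^*$ is $s^*+O(h^{N+1})$, and $S\mathbf 1=(t+1)^2/2$. So
$U^*+ch^{N+1}\mathbf 1$ is feasible for a suitable $c$. Feasibility of $U^N$ gives
$\langle M^*,S(U^N-U^*)\rangle\ge-ch^{N+1}$. Comparing costs, we obtain, uniformly in
$\eta$,
\begin{equation}\label{uniform}
\|U^N-U^*\|_w\le ch^{(N+1)/2}.
\end{equation}

\subsection{The spurious mode}
Consider a discrete trajectory with $E(-1)=0$. On $I_k$, the polynomials $\dot x_1-x_2$
and $\dot x_3-t\dot x_2$ have degree at most $N$ and vanish at the nodes. Comparing
leading coefficients, we find a number $J_{k-1}$ such that
\begin{equation}\label{J}
\dot x_1-x_2=J_{k-1}\psi,\qquad\dot x_3-t\dot x_2=NJ_{k-1}\psi .
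\end{equation}
Since $\psi(0)=1$ and $\psi(1)=0$, $J_k$ is the jump $[\dot x_1]_k$ of $\dot x_1$ at the
interior mesh point $t_k$. Let $\Psi(\tau)=\int_0^\tau\psi$, so that $\Psi(1)=0$. By
\eqref{J}, $E=-(N+1)hJ_{k-1}\Psi$ on $I_k$. With $\phi=e^t$, interpolation of the
identity $x_1=s+\phi-\eta E$ gives
\begin{equation}\label{x1}
x_1=s^I+\phi^I+(N+1)hJ_{k-1}(\eta\Psi)^I\quad\mbox{on }I_k .
\end{equation}

Now $(N+1)\Psi^I=(N+1)\Psi-\tau\psi$. By \eqref{psi}, its derivative in $\tau$ equals $N$
at $\tau=0$ and $-N$ at $\tau=1$. Taking the jump of the derivative in \eqref{x1}, we get
\begin{equation}\label{rec}
(1-a_k)J_k=b_kJ_{k-1}+[(s^I)']_k+[(\phi^I)']_k,\qquad a_k,\,b_k=N\eta(t_k)+O(h).
\end{equation}
The interpolation error formula and \eqref{psi} also give
\begin{equation}\label{force}
[(\phi^I)']_k=\frac{\tau_1\cdots\tau_N}{(N+1)!}\,h^N\bigl((N-1)e^{t_k}+O(h)\bigr)\ge h^N/c .
\end{equation}

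Suppose that $\eta$ is nondecreasing. Let $W\subset[0,1]$ be a closed interval, independent
of $h$, on which $1/4\le N\eta\le3/4$ and at whose midpoint $N\eta=1/2$. Put
\[
R_k=\frac{b_k}{1-a_k},\qquad\ell=\log\frac{N\eta}{1-N\eta},\qquad
\Gamma=\exp\Bigl(h^{-1}\int_W\max\{\ell,0\}\,dt\Bigr).
\]
For mesh points $t_l\le t_k$ within distance $h$ of $W$, comparison with a Riemann sum gives
\begin{equation}\label{prod}
\log(R_{l+1}\cdots R_k)=h^{-1}\int_{t_l}^{t_k}\ell\,dt+O(1).
\end{equation}
The function $\ell$ is nondecreasing and odd about the midpoint of $W$. So every such
product is at most $c\Gamma$, the product across $W$ is at most $c$, and the product across
its right half is at least $\Gamma/c$.

\begin{lemma}\label{blowup}
If the discrete solution has zero slack at every node in $W$, then
\[
h^{N-1}\Gamma\le c\bigl(\|U^N-U^*\|_\infty+h^{N-1}\bigr).
\]
\end{lemma}

\begin{proof}
Let $t_p$ and $t_{p'}$ be the first and last mesh points in $W$. By \eqref{rec} and
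\eqref{force}, $J_k\ge R_kJ_{k-1}+h^N/c$ for $p<k<p'$. All the $R_k$ are positive. Iterate,
and keep only the forcing term nearest the midpoint. This gives
$J_{p'-1}+c|J_p|\ge h^N\Gamma/c$.

By \eqref{J}, $J_k$ is a fixed multiple of $h$ times the coefficient of $\tau^{N-1}$ in
$\dot x_2=\C IU^N$ on $I_{k+1}$. For $\C IU^*$ this coefficient is $O(h^{N-1})$. Hence
$|J_k|\le ch(\|U^N-U^*\|_\infty+h^{N-1})$, and the lemma follows.
\end{proof}

\subsection{The lower bounds}
For a node $t_*\in[0,1]$, let $e_*\in\C X_0$ equal one at $t_*$ and zero at the other
nodes. Note that $M^*(t_*)\ge h/N^2$.

For (a), take $\eta=t/2$ and $W=[1/(2N),3/(2N)]$. Then $\Gamma\ge e^{1/(ch)}$. For small
$h$, the conclusion of Lemma~\ref{blowup} contradicts \eqref{uniform} and \eqref{nik}.
Hence the slack is positive at some node $t_*\in W$, and $M^N(t_*)=0$. Vary $x_1$ by $e_*$,
keeping the other variables fixed, and subtract the stationarity relations for
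$(\Lambda^N,M^N)$ and $(\Lambda^*,M^*)$. Both relations are exact, and they have the same
coefficients. We obtain
\[
(1-\eta(t_*))M^*(t_*)\le c\|\Delta\Lambda\|_\infty ,
\]
which proves (a).

For (b), take $W=[0,1]$ and
\[
\eta(t)=\frac{1+\theta(t-1/2)}{2N},\qquad0\le\theta\le1 .
\]
Given a node $t_*\in W$, solve \eqref{rec} forward with $s^I=e_*$ and $\phi=0$, starting
from $J_k=0$ for $k\le-2$. At most three forcing terms are nonzero, and each is $O(1/h)$.
By \eqref{prod}, $|J_k|\le c\Gamma/h$. Define $x_1$ by \eqref{x1} with $\phi=0$, and put
$x_2=\dot x_1-J_{k-1}\psi$ on $I_k$. The recurrence makes $x_2$ continuous. Thus $x_1$ and
$x_2$ are the discrete states, with zero initial values, of the control $V=\dot x_2$. This
control satisfies $SV=e_*$ at the nodes and $\|V\|_\infty\le c\Gamma h^{-2}$. By
\eqref{exact} and \eqref{uniform},
\[
|\Delta M(t_*)|\le c\,\Gamma h^{(N-3)/2}.
\]
So there is $c_1>0$ such that $M^N$ is positive at every node of $W$ whenever
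$\Gamma\le c_1h^{(5-N)/2}$.

The number $\Gamma$ depends continuously on $\theta$. It equals $1$ at $\theta=0$ and is at
least $e^{1/(ch)}$ at $\theta=1$. For $N\ge6$ and small $h$, we can therefore choose
$\theta$ so that $\Gamma=c_1h^{(5-N)/2}$, a value that tends to infinity as $h\to0$. By
complementarity, the slack vanishes at every node of $W$. Lemma~\ref{blowup} now gives
\[
\|U^N-U^*\|_\infty\ge h^{N-1}\Gamma/c\ge h^{(N+3)/2}/c .
\]
This proves Theorem~\ref{counter}.\qed

\section{Conclusions}
For analytic problems that satisfy (A1) and (A2) and have finitely many junction points,
Radau collocation on a sufficiently fine quasi-uniform mesh through those points gives
states and controls that converge exponentially in the degree. This holds for every
constraint order. For order at most one, the costate converges at the rate known for
control constraints. At order two, the accuracy depends on how the constraint is written.
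Equivalent formulations can reduce the costate to first order and, in the worst case, cost
the control about half its order. A weighted projection makes the costate exponentially
accurate after the computation, and added states prevent both losses up to a fixed power
of $h$.

Several questions remain open here. The lower bounds are proved only for even degree. We
have not determined how the unprojected costate behaves as $N\to\infty$ on a fixed mesh
when (A4) fails. The analysis also does not cover terminal constraints, meshes that miss
a junction point, or solutions with infinitely many junction points, which can occur for
a third-order constraint \cite{Robbins}.

\end{document}
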